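# The optimal cost of large-sample feature screening for every singular value profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Sure independence screening (SIS) reads all entries of an $n\times p$ predictor matrix. The BanditSIS method of Ouyang, He and Meng reads $O(\sqrt n\,p)$ of them, but resolves correlation gaps $n^{-\kappa}$ only for $\kappa<1/4$, whereas SIS reaches every $\kappa<1/2$. We determine how many entries are needed as a function of the singular values of the matrix. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $X^\top X/(np)$, and let $p\ge n$. Up to logarithmic factors, the minimax cost of screening at resolution $\Delta$ is
$$
p\Big(\frac1\Delta+\sum_l\frac{\mu_l}{\mu_l+\Delta^2}\Big).
$$
The upper bound holds for every bounded data set. It needs no preprocessing, incoherence or knowledge of the spectrum, and the same entries determine all pairwise correlations. The lower bound holds for every spectral profile and all adaptive algorithms. A faster variant has near-optimal running time under polynomial decay when $p\ge n^2$. If $\mu_l$ decays like $l^{-a}$, a budget of $\sqrt n\,p$ entries reaches the threshold $\kappa=\min(a,2)/4$ and no further. For $a\ge2$ this is the whole range of SIS.

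## 1 Introduction

Data sets with many more features than observations are usually analyzed in two stages. A cheap rule discards most features, and a model is fitted to the rest. The standard first stage is SIS (Fan and Lv, 2008), which ranks features by their correlation with the response. When the sample is also large, even one pass over the matrix is expensive.

Ouyang, He and Meng (2025) addressed this by treating features as the arms of a bandit, as Liu, Wu and Mozafari (2019) had done for inner product search. Their method, BanditSIS, alternates between adding rows and discarding features. It costs $O(\sqrt n\,p)$ and has the sure screening property for gaps of order $n^{-\kappa}$ with $\kappa<1/4$. The restriction arises because each correlation is estimated from its own column, and an average needs about $\Delta^{-2}$ terms to reach accuracy $\Delta$. The saving in computation is thus paid for with statistical resolution.

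We ask when this payment is necessary. Columns can carry information about one another, so a few columns read in full may serve as control variates for the rest. There are two difficulties. The dependence is unknown and must be learned within the same budget. Also, sure screening concerns individual features, and the important feature may be the one that does not follow the common pattern.

Our contributions are as follows.

- We propose LandmarkSIS, which estimates all correlations of any bounded matrix to accuracy $\Delta$ from about $p(\Delta^{-1}+D)$ entries. Here $D$ is the effective dimension at scale $\Delta^2$.
- We prove a matching lower bound for every spectral profile. It already applies to retaining a single correlated feature while discarding three quarters of the features.
- We give a variant whose running time, apart from a term with no polynomial dependence on $p$, is nearly proportional to the number of entries it reads. We also give a variant that adapts to unknown groups of collinear features.

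Several ingredients come from earlier work. Krishnamurthy and Singh (2013) test columns against fully observed columns for matrix completion, under incoherence. The leave-one-out analysis of uniformly sampled vectors is due to Cohen et al. (2015), and regression by leverage sampling to Drineas, Mahoney and Muthukrishnan (2006). Bach (2017) relates quadrature to effective dimension when the integrand is known to lie in a given kernel ball. Low-rank control variates also underlie the trace estimator of Meyer et al. (2021). For correlated variables, Croci, Willcox and Wright (2023) optimize sampling given the covariances. Saad, Blanchard and Verzelen (2023) adapt to unknown covariances by comparing an arm with other arms or their convex combinations, and a term $1/\Delta$ appears in their bounds as well. To our knowledge, none of these gives a spectral characterization of the cost of screening.

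Section 2 sets up the problem and Section 3 describes the method. Section 4 states the results, Section 5 works through examples, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Background

### 2.1 Sure Independence Screening

Let $X=(X_1,\ldots,X_p)$ be an $n\times p$ matrix and $y\in\mathbb R^n$ a response. Put
$$
\widehat\omega_j=X_j^\top y/n,\qquad \widehat s_{jh}=X_j^\top X_h/n .
$$
For standardized data these are the sample Pearson correlations. SIS keeps the $d$ features with the largest $|\widehat\omega_j|$. A procedure has the sure screening property if its output contains the active set $\mathcal M_*$ with probability tending to one.

An algorithm may read entries in any order, using randomization and everything it has seen. We write $Q$ for the number of entries read. Running time counts real arithmetic operations, with the usual $O(ab^2)$ charge for an $a\times b$ singular value decomposition.

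### 2.2 Motivation

Let $X_1$ and $Y$ be random signs with correlation $n^{-\kappa}$, where $1/4<\kappa<1/2$. Let $X_2=\cdots=X_p$ be one further independent sign. SIS ranks $X_1$ first with probability tending to one. The first round of BanditSIS uses of order $\sqrt n$ rows. By the central limit theorem it ranks $X_1$ last, and discards it, with probability tending to $1/2$. Yet this matrix has rank two, and nearly all the entries read are redundant.

To measure redundancy, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $X^\top X/(np)$ and define
$$
D=\sum_l\frac{\mu_l}{\mu_l+\Delta^2},\qquad
R=\sum_l\frac{\mu_l}{\Delta\sqrt{\mu_l+\Delta^2}} .
$$
If the entries lie in $[-1,1]$, then $\sum_l\mu_l\le1$ and $D\le R\le\Delta^{-2}$. The quantity $D$ will govern the number of entries, and $R$ our bound on running time.

## 3 Method

Fix an accuracy $\Delta\in(0,1]$ and an error probability $\delta\in(0,1)$. Put
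$$
L=\log\frac{4p}{\Delta\delta},\qquad \Lambda=\log\frac2\Delta,\qquad J=\lceil C_0L\rceil,
$$
where $C_0$ is a large absolute constant. The rounds are indexed by $k=1,2,4,\ldots$, and the last is the first $k\ge\Delta^{-2}$. Round $k$ uses the tolerance and subsample size
$$
t_k=(k+\Delta^{-1})\Delta^2,\qquad n_k=\lceil C_0L(k+\Delta^{-1})\rceil .
$$

---

**Algorithm 1: LandmarkSIS**

1. If $n\le\lceil C_0L/\Delta^2\rceil$, put $Z=X$. Otherwise let $Z$ consist of $\lceil C_0L/\Delta^2\rceil$ rows drawn uniformly with replacement. Let $N$ be the number of rows of $Z$, and restrict $y$ accordingly. No entry of $Z$ is read yet.
2. Initialize $U=\{1,\ldots,p\}$ and $k=1$.
3. While $U\neq\emptyset$:
   - Draw $b=\lfloor k|U|/p\rfloor$ *landmarks* $a_1,\ldots,a_b$ independently and uniformly from $U$. Read these columns of $Z$ in full.
   - Test each $j\in U$, and remove the accepted features from $U$.
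   - Double $k$.
4. Return the estimates and, for screening, the $d$ features with the largest $|\widetilde\omega_j|$.

---

A feature leaves $U$ when its correlation can be estimated accurately. The landmarks are drawn from the features that remain, so they concentrate on structure that has not yet been explained. We use one of two tests.

**The clipped test.** Let $P$ be the orthogonal projection onto the span of the landmarks, and $r$ its rank. A *candidate* for $Z_j$ is formed in three steps.

1. Draw $\lceil16r\log(4r)\rceil$ rows independently with probabilities $P_{ii}/r$.
2. Fit $Z_j$ on the landmarks by least squares with inverse probability weights.
3. Clip the fitted $N$-vector to $[-1,1]$.

If $r=0$, the candidate is zero. Form $J$ independent candidates, and read $Z_j$ on $n_k$ fresh uniform rows. Accept $j$ if some candidate has mean squared residual at most $40t_k$ on those rows. Call that candidate $f_j$, and put $m_j=n_k$ and $r_j=Z_j-f_j$. In the last round every feature is accepted, since $t_k\ge1$.

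After all rounds, draw fresh uniform rows $i_1,i_2,\ldots$ and read column $j$ on the first $m_j$ of them. Write $[w]_m=m^{-1}\sum_{s\le m}w_{i_s}$, and multiply vectors entrywise. The estimates are
$$
\widetilde\omega_j=\frac{f_j^\top y}{N}+[r_jy]_{m_j},\qquad
\widetilde s_{jh}=\frac{f_j^\top f_h}{N}+[r_jZ_h]_{m_j}+[f_jr_h]_{m_h}\quad(m_j\le m_h).
\tag{1}
$$

This test runs in polynomial time, but it forms a vector of length $N$ for each feature. The second test avoids that.

**The ridge test.** In round $k$, put
$$
u_j=\frac{Z_j}{\sqrt{Nk\Delta^2}},\qquad H=\sum_{s=1}^b u_{a_s}u_{a_s}^\top,\qquad
\Phi=H(I+H)^{-1/2},\qquad \rho=\operatorname{tr}\Phi .
\tag{2}
$$
Factor $\Phi=\Psi\Psi^\top$, where $\Psi$ has at most $b$ columns and has rows $\psi_i^\top$. Set
$$
K=k+\Delta^{-1}+\rho,\qquad m=\lceil C_0LK\rceil,\qquad
\pi_i=\tfrac12\big(1/N+\Phi_{ii}/\rho\big),
$$
with $\pi$ uniform if $\rho=0$. Draw two independent samples $(i_s)_{s\le m}$ and $(i'_s)_{s\le m}$ from $\pi$, shared by all features. For $z=Z_j$, let $\widehat\theta$ attain
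$$
\widehat q=\frac1N\min_\theta\Big\{\frac1m\sum_{s\le m}\frac{(z_{i_s}-\psi_{i_s}^\top\theta)^2}{\pi_{i_s}}+\|\theta\|^2\Big\}.
$$
Then $N\widehat q=\|M\bar z\|^2$, where $\bar z=(z_{i_s})_{s\le m}$ and the matrix $M$ does not depend on $j$. Draw a standard Gaussian matrix $\Gamma$ with $J$ rows, and put $\widetilde q=\|\Gamma M\bar z\|^2/(NJ)$. Accept $j$ if $\widetilde q\le8t_k$ or if this is the last round. In that case return
$$
\widetilde\omega_j=\frac{y^\top\Psi\widehat\theta}{N}
+\frac1m\sum_{s\le m}\frac{(z_{i'_s}-\psi_{i'_s}^\top\widehat\theta)\,y_{i'_s}}{N\pi_{i'_s}} .
\tag{3}
$$
The estimate (3) is a weighted sum of $2m$ entries of $Z_j$, and the weights do not depend on $j$. Once these weights and $\Gamma M$ have been computed, each feature takes $O(Jm)$ operations.

## 4 Theoretical Results

The first four theorems treat the data as fixed, so probabilities refer only to the algorithm. The letters $c$ and $C$ denote positive absolute constants.

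- **Condition 1.** All entries of $X$ and $y$ lie in $[-1,1]$.
- **Condition 2.** $p\ge\min\{n,\Delta^{-2}\}$.

Condition 1 fixes the scale; sub-Gaussian data are treated in Corollary 2. Condition 2 holds whenever $p\ge n$. Neither condition restricts the dependence between features.

The following lemma explains why the algorithm is cheap. In the notation (2), put
$$
\ell_j=u_j^\top(I+H)^{-1}u_j,\qquad \ell'_j=u_j^\top(I+H)^{-1/2}u_j .
$$

**Lemma 1 (Few features remain unexplained).** *Fix $Z$, a round $k$ and a nonempty set $U$. Compute $D$ and $R$ from $Z$. Then*
$$
\mathbb E\,\#\{j\in U:\ell_j>1\}\le\frac{2pD}{k},\qquad
\mathbb E\,\#\{j\in U:\ell'_j>1\}\le\frac{4pR}{k},\qquad
\mathbb E\rho\le R .
$$

Features with $\ell_j\le1$ pass the clipped test with high probability. The bound on the number of survivors therefore halves whenever $k$ doubles, and every round has the same cost bound.

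**Theorem 1 (Upper bound for every data set).** *Under Conditions 1–2, Algorithm 1 with the clipped test satisfies*
$$
\max_j|\widetilde\omega_j-\widehat\omega_j|\le\Delta,\qquad
\max_{j,h}|\widetilde s_{jh}-\widehat s_{jh}|\le\Delta
$$
*with probability at least $1-\delta$, and*
$$
\mathbb EQ\le CL\Lambda^2\,p\,(\Delta^{-1}+D).
$$

The spectrum affects only the cost. The accuracy guarantee covers every column, including those unrelated to all others.

The entries read do not depend on $y$. Hence $T$ responses can share them, after replacing $\delta$ by $\delta/T$. Taking the $n$ responses $\mathbf 1\{y_i<y_l\}$, $l\le n$, gives the square root of the model-free screening statistic of Zhu et al. (2011) to accuracy $\Delta$. Also, the least squares risk of every coefficient vector $\beta$ is determined to within $\Delta(1+\|\beta\|_1)^2$. This matters for strongly collinear designs, where one may prefer a joint fit to a marginal ranking.

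We next show that the bound cannot be improved. Let $q=\min(n,p)$. A *profile* is a sequence $\bar\mu_1\ge\cdots\ge\bar\mu_q\ge0$ with $\sum_l\bar\mu_l\le1$ and $\bar\mu_1\ge1/p$. Let $\mathcal X(\bar\mu)$ be the set of $X\in[-1,1]^{n\times p}$ with $\mu_l\le\bar\mu_l$ for all $l$. Let $\bar D$ be the value of $D$ computed from $\bar\mu$.

**Theorem 2 (Lower bound for every profile).** *Let $1/n\le\Delta\le1$, and fix a profile $\bar\mu$ and $y\in\{-1,1\}^n$. Suppose an algorithm always returns at most $p/4$ features. Suppose also that it retains $j$ with probability at least $0.9$ whenever $X\in\mathcal X(\bar\mu)$, $\widehat\omega_j\ge\Delta$ and $\widehat\omega_h=0$ for all $h\ne j$. Then*
$$
\sup_{X\in\mathcal X(\bar\mu)}\mathbb EQ
\ \ge\ cp\Big\{\frac1\Delta+\max_r\,r\min\Big(1,\frac{\bar\mu_r}{\Delta^2}\Big)\Big\}
\ \ge\ cp\Big\{\frac1\Delta+\frac{\bar D}{\log(eq)}\Big\}.
$$

Theorem 1, run at accuracy $\Delta/3$, solves this task. The two theorems therefore identify its minimax cost as $p(\Delta^{-1}+\bar D)$, up to logarithmic factors. The lower bound holds even if the algorithm knows the profile.

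The lower bound is not an artifact of unstandardized data. Replace each row $(x_i,y_i)$ by the four rows $((\epsilon x_i+\epsilon'\mathbf 1)/2,\ \epsilon y_i)$ with $\epsilon,\epsilon'=\pm1$. This centers all variables and puts the feature variances in $[1/4,1/2]$. It changes $X^\top X/n$ only by a constant factor and a rank-one term.

**Theorem 3 (Running time).** *Under Conditions 1–2, Algorithm 1 with the ridge test satisfies $\max_j|\widetilde\omega_j-\widehat\omega_j|\le\Delta$ with probability at least $1-\delta$, and*
$$
\mathbb EQ\le CL\Lambda\,p\,(\Delta^{-1}+R).
$$
*With probability at least $0.9$, its total running time is at most*
$$
CL^2\Lambda\,\big\{p(\Delta^{-1}+R)+\Delta^{-2}(1+R)^2\big\}.
$$

Under polynomial decay, $\Delta^{-1}+R$ and $\Delta^{-1}+D$ agree up to a logarithm. This settles when the budget of BanditSIS suffices.

**Corollary 1 (The reach of a $\sqrt n\,p$ budget).** *Fix $a>1$ and $0<\kappa\le1/2$. Let $n\le p\le n^{O(1)}$, $\Delta=n^{-\kappa}$ and $\bar\mu_l=l^{-a}/\zeta(a)$. Up to powers of $\log n$, the minimax number of entries for the task in Theorem 2 is*
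$$
p\,n^{\kappa\max(1,\,2/a)} .
$$
*If $p\ge n^2$, the ridge test attains this order in running time. For large $n$, a budget of $\sqrt n\,p$ entries is sufficient if $\kappa<\min(a,2)/4$ and insufficient if $\kappa>\min(a,2)/4$.*

The spectrum does not record every kind of redundancy. Many small clusters of collinear features can produce a flat spectrum. A modification of the clipped test, described in Section S6, exploits such clusters without being told what they are.

**Theorem 4 (Unknown groups).** *Under Conditions 1–2, there is an algorithm with the accuracy guarantee of Theorem 1 and the following property. Take any partition of the features into groups $g$ of sizes $p_g$, and any ranks $r_g\ge0$. Let $ne_g$ be the squared Frobenius distance from the columns of group $g$ to the matrices of rank at most $r_g$. Then*
$$
\mathbb EQ\le CL\Lambda^2\Big\{\frac p\Delta+\sum_g\Big(\frac{p_g\sqrt{r_g}}{\Delta}+r_gN+\frac{e_g}{\Delta^2}\Big)\Big\}.
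$$
*The algorithm uses neither the partition nor the ranks.*

This algorithm searches over subsets of landmarks, and we do not claim polynomial time for it.

Finally, we return to random samples. Let $\omega_j$ denote the population Pearson correlation of feature $j$ with the response.

- **Condition 3.** The rows are independent and identically distributed. Each feature and the response have uniformly bounded sub-Gaussian norms, and variances bounded away from zero.
- **Condition 4.** For some $0\le\kappa<1/2$ and $c_\Delta>0$, at most $d$ features satisfy $|\omega_h|>\min_{j\in\mathcal M_*}|\omega_j|-c_\Delta n^{-\kappa}$. Moreover, $p\ge n$ and $\log p=o(n^{1-2\kappa})$.

Condition 3 is the distributional assumption of Ouyang, He and Meng. The separation in Condition 4 follows from their round-wise condition in the last round, where $d+1$ features remain. They require in addition $\kappa<1/4$ and $\log p=O(n^\xi)$ with $\xi<1/2-2\kappa$.

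**Corollary 2 (Sure screening property).** *Assume Conditions 3–4. Let $\Sigma$ be the second-moment matrix of the features, and let $D_\Sigma$ be the value of $D$ for the eigenvalues of $\Sigma/p$ and $\Delta=n^{-\kappa}$. Algorithm 1, applied after truncation and rescaling, yields a set of $d$ features that contains $\mathcal M_*$ with probability tending to one, and*
$$
\mathbb EQ=O\big\{p\,(n^\kappa+D_\Sigma)\log^2p\,\log^2n\big\}.
$$

## 5 Examples

We illustrate the results by calculation and report no simulations. Table 1 gives the cost per feature at $\Delta=n^{-\kappa}$, with $\kappa\le1/2$ and $n^2\le p\le n^{O(1)}$. Logarithmic factors are omitted.

**Table 1.** Cost per feature. SIS uses $n$ entries per feature, and plain subsampling uses $n^{2\kappa}$.

| Profile | Minimax number of entries | Time of the ridge test |
|---|---|---|
| $\bar\mu_l=1/n$ for $l\le n$ | $n^{2\kappa}$ | $n^{2\kappa}$ |
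| $\bar\mu_l\asymp l^{-a}$, $1<a<2$ | $n^{2\kappa/a}$ | $n^{2\kappa/a}$ |
| $\bar\mu_l\asymp l^{-a}$, $a\ge2$ | $n^{\kappa}$ | $n^{\kappa}$ |
| $\bar\mu_l=1/r$ for $l\le r\le n^{2\kappa}$, then $0$ | $n^\kappa+r$ | $\sqrt r\,n^\kappa$ |

The first row shows that no improvement is possible without collinearity. Weakly correlated designs, such as the autoregressive design simulated by Ouyang, He and Meng, have a nearly flat spectrum, and Theorem 1 gives no saving for them.

The third row includes features that record a Brownian path at $p$ equally spaced times in $[1,2]$, for which $\Sigma/p$ has eigenvalues $O(l^{-2})$. For such spectra, about $\sqrt n\,p$ entries reproduce every SIS statistic to within its own sampling error $n^{-1/2}$. By Theorem 2, this many are needed even for rank-one matrices.

For Theorem 4, suppose that each feature equals one of $G$ unknown vectors plus a perturbation of mean square at most $\Delta$. The cost is then about $p/\Delta+G/\Delta^2$, even if the spectrum is flat.

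## 6 Conclusion

We have determined, up to logarithmic factors, the minimax number of entries needed for feature screening under every spectral profile. The cost has two parts: $1/\Delta$ entries per feature to rule out an isolated departure from the common pattern, and $D$ entries per feature to locate the feature within that pattern. Under quadratic or faster decay, the $\sqrt n\,p$ budget of BanditSIS suffices for the resolution of SIS.

Two questions remain open. For spectra with an abrupt drop, as in the last row of Table 1, our running time exceeds the optimal number of entries. We also do not know whether the bound of Theorem 4 can be attained in polynomial time.

## Supplementary Material

### S1 Tools and preliminary reductions

We use the following standard facts.

**(T1)** For $\gamma\in\{1,1/2\}$, the function $g_\gamma(x)=x(1+x)^{-\gamma}$ is increasing and concave on $[0,\infty)$, with $g_\gamma(0)=0$. Hence $M\mapsto\operatorname{tr}g_\gamma(M)$ is increasing and concave on positive semidefinite matrices, and $\operatorname{tr}g_\gamma(\lambda M)\le\lambda\operatorname{tr}g_\gamma(M)$ for $\lambda\ge1$. Also, $0\prec M\preceq M'$ implies $(M')^{-1/2}\preceq M^{-1/2}$.

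**(T2)** (Bernstein's inequality.) Suppose $|\xi|\le a$ and $\mathbb E\xi^2\le v$. The mean of $m$ independent copies of $\xi$ differs from $\mathbb E\xi$ by more than $\epsilon$ with probability at most $2\exp\{-cm\epsilon^2/(v+a\epsilon)\}$.

**(T3)** (Tropp, 2012, Theorem 1.1.) Suppose independent positive semidefinite $r\times r$ matrices have norm at most $\epsilon$, and their sum has expectation $I$. Then all eigenvalues of the sum lie in $[1/2,2]$, except with probability at most $2re^{-1/(8\epsilon)}$.

**(T4)** (Györfi et al., 2002, Theorem 11.3, noiseless case.) Let $z\in[-1,1]^N$ and let $V\subset\mathbb R^N$ be a subspace of dimension at most $s$. Fit $z$ in $V$ by least squares on $m$ independent uniform rows, and clip the fit to $[-1,1]$. The result $f$ satisfies
$$
\mathbb E\|z-f\|^2/N\le 8\operatorname{dist}(z,V)^2/N+Cs(1+\log m)/m .
$$

Call an event *negligible* if its probability is at most $Ce^{-cC_0L}$. Each proof below excludes at most $Cp^2\Lambda J$ negligible events. For large $C_0$, their union has probability at most $\delta\Delta^2$.

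By (T2), outside negligible events, every normalized inner product among the columns of $Z$ and $y$ is within $\Delta/2$ of its full-sample value. It thus suffices to estimate the inner products of $Z$ to accuracy $\Delta/2$.

The quantities $D$ and $R$ equal $\operatorname{tr}g_\gamma(X^\top X/(np\Delta^2))$ for $\gamma=1$ and $\gamma=1/2$, respectively. Since $\mathbb EZ^\top Z/N=X^\top X/n$, (T1) gives $\mathbb ED(Z)\le D(X)$ and $\mathbb ER(Z)\le R(X)$. Our bounds on expected cost are affine in $D$ or $R$, so we may condition on $Z$.

Finally, there are at most $C\Lambda$ rounds, and $k\le2\Delta^{-2}$ in each. Condition 2 gives $N\le CLp$. We write $U_k$ for the set $U$ at the start of round $k$.

### S2 Proof of Lemma 1

Let $j$ be uniform on $U$ and independent of the landmarks, and put $H_+=H+u_ju_j^\top$. The indices $a_1,\ldots,a_b,j$ are exchangeable. Together with (T1), this gives, for any $b\ge0$,
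$$
\mathbb E\,u_j^\top(I+H_+)^{-\gamma}u_j
=\frac{\mathbb E\operatorname{tr}g_\gamma(H_+)}{b+1}
\le\frac1{b+1}\operatorname{tr}g_\gamma\Big(\frac{b+1}{|U|}\sum_{h\in U}u_hu_h^\top\Big).
\tag{4}
$$
Put $\lambda=(b+1)p/(k|U|)$, which is at least $1$ for our choice of $b$. The last matrix in (4) is at most $\lambda ZZ^\top/(Np\Delta^2)$. So (4) is at most $pD/(k|U|)$ for $\gamma=1$, and at most $pR/(k|U|)$ for $\gamma=1/2$.

By the Sherman–Morrison formula,
$$
u_j^\top(I+H_+)^{-1}u_j=\ell_j/(1+\ell_j),
$$
which exceeds $1/2$ when $\ell_j>1$. Markov's inequality proves the first claim.

If $\ell_j\le1$, then $u_ju_j^\top\preceq I+H$, and hence $I+H_+\preceq2(I+H)$. By (T1),
$$
\ell'_j\le\sqrt2\,u_j^\top(I+H_+)^{-1/2}u_j .
$$
The expected number of $j\in U$ with $\ell_j\le1<\ell'_j$ is therefore at most $\sqrt2\,pR/k$. Adding the first claim and using $D\le R$ proves the second.

For the third, $b\le k|U|/p$ gives $\mathbb EH\preceq ZZ^\top/(Np\Delta^2)$. Since $\rho=\operatorname{tr}g_{1/2}(H)$, the claim follows from (T1). ∎

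### S3 Proof of Theorem 1

**Step 1: a good candidate exists.** Let $V$ be the span of the landmarks, and suppose $\ell_j\le1$. Since $(I+H)^{-1}$ is the identity on $V^\perp$, the residual $e=(I-P)Z_j$ satisfies $\|e\|^2\le Nk\Delta^2\le Nt_k$.

If $V=\{0\}$, the zero candidate has this residual. Otherwise, let $O$ be an $N\times r$ matrix whose columns are an orthonormal basis of $V$, with rows $o_i^\top$. Put $\nu_i=\|o_i\|^2/r$ and $m'=\lceil16r\log(4r)\rceil$. With sums over the sampled rows, define
$$
S=\frac1{m'}\sum\frac{o_io_i^\top}{\nu_i},\qquad w=\frac1{m'}\sum\frac{o_ie_i}{\nu_i}.
$$
By (T3), $S\succeq I/2$ with probability at least $7/8$. Since $O^\top e=0$, we have $\mathbb Ew=0$ and $\mathbb E\|w\|^2\le r\|e\|^2/m'$. So $\|w\|^2\le\|e\|^2/4$ with probability at least $3/4$.

When both events hold, the unclipped fit has squared error
$$
\|e\|^2+\|S^{-1}w\|^2\le2\|e\|^2 .
$$
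Clipping cannot increase the error, because $Z_j\in[-1,1]^N$. Thus, outside a negligible event, one of the $J$ candidates satisfies $\|Z_j-f\|^2/N\le2t_k$.

**Step 2: validation.** Fix a candidate $f$ and put $v=\|Z_j-f\|^2/N$. The squared residuals lie in $[0,4]$. Apply (T2) with $\epsilon=\max(v,40t_k)/2$. Except with probability $2e^{-cn_kt_k}$, the candidate passes if $v\le20t_k$ and fails if $v>80t_k$. The exception is negligible, since
$$
n_kt_k\ge C_0L(1+k\Delta)^2 .
\tag{5}
$$
Outside negligible events, therefore, every feature with $\ell_j\le1$ is accepted. Moreover, every feature accepted in round $k$ has $\|r_j\|^2/N\le80t_k$.

**Step 3: accuracy.** Condition on all rounds. Suppose $j$ was accepted in round $k$, and fix $w\in[-1,1]^N$. The terms of $[r_jw]_{m_j}$ are bounded by $2$ and have second moment at most $80t_k$. We have $t_k\ge\Delta$ and $n_k\Delta^2/t_k\ge C_0L$. By (T2), outside a negligible event,
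$$
\big|[r_jw]_{m_j}-r_j^\top w/N\big|\le\Delta/4 .
$$
Apply this with $w=y$, $w=Z_h$ and $w=f_h$, for all $j$ and $h$. The identities
$$
Z_j^\top y=f_j^\top y+r_j^\top y,\qquad
Z_j^\top Z_h=f_j^\top f_h+r_j^\top Z_h+f_j^\top r_h
$$
show that all the estimates (1) have error at most $\Delta/2$. The condition $m_j\le m_h$ ensures that the entries of $Z_h$ used in $[r_jZ_h]_{m_j}$ have been read.

**Step 4: cost.** Lemma 1 and Step 2 give $\mathbb E|U_{2k}|\le2pD/k+p\Delta^2$. Hence, in every round,
$$
k\,\mathbb E|U_k|\le Cp(1+D).
$$
Since $r\le b\le k$, a test reads at most $CL(\Lambda k+\Delta^{-1})$ entries. This includes the final reads of an accepted feature. The landmarks cost $Nb\le Nk|U_k|/p\le CLk|U_k|$. Each round therefore has expected cost at most $CL\Lambda p(\Delta^{-1}+D)$. Summing over the rounds and adding the $N$ responses completes the proof. ∎

### S4 Proof of Theorem 2

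Multiplying row $i$ by $y_i$ preserves the spectrum, so we may take $y=\mathbf 1$. Write $Q^*$ for the supremum in the theorem.

**A reduction.** Take two distributions on columns: a *null* law with $\widehat\omega=0$, and an *active* law with $\widehat\omega\ge\Delta$. Under $\mathbb P_0$, all columns are independent and null. Under $\mathbb P_j$, column $j$ is active instead. Suppose that for some integer $m\ge0$:

1. $X\in\mathcal X(\bar\mu)$ with probability at least $0.99$ under $\mathbb P_0$ and under each $\mathbb P_j$.
2. The outcomes of any $m$ adaptive reads of one column have total variation distance at most $0.1$ under the two laws.

Let $E_j$ be the event that column $j$ is read at most $m$ times and $j$ is not retained. This event is determined by the run stopped just before the $(m+1)$st read of column $j$. Hence
$$
\mathbb P_0(E_j)\le\mathbb P_j(E_j)+0.1\le0.21 .
$$
In every run, at least $3p/4-Q/(m+1)$ of the events $E_j$ occur. Taking the $\mathbb P_0$-expectation on the event $X\in\mathcal X(\bar\mu)$ gives
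$$
0.21p\ge0.99\cdot\frac{3p}4-\frac{Q^*}{m+1}.
$$
Thus $Q^*\ge p(m+1)/2$.

**The term $1/\Delta$.** Let the null column be zero. Let the active column be the indicator of a uniform set of $\lceil n\Delta\rceil\le2n\Delta$ rows. The matrix has rank at most one and $\mu_1\le1/p$, so requirement 1 holds. With $m=\lfloor1/(20\Delta)\rfloor$ reads, a nonzero entry is seen with probability at most $2m\Delta\le0.1$. Hence $Q^*\ge p/(40\Delta)$.

**The spectral term.** Fix $r\le q$. The case $r=1$ is covered by the previous bound. At the cost of a factor $2$, we may assume that $r$ is even. For a small absolute constant $c_0\le1$, put
$$
W=c_0\,r\min(1,\bar\mu_r/\Delta^2),\qquad a=\Delta\sqrt W .
$$
Then $a^2\le c_0r\bar\mu_r\le1$ and $W\le r$. If $W<256$, the previous bound again suffices. Otherwise put $h=\lceil r/\sqrt W\rceil$, so that $h\le2r/\sqrt W\le r/8$.

Choose $r$ disjoint blocks of $\lfloor n/r\rfloor$ rows. A column equals $a\xi_s$ on block $s$ and zero outside the blocks, where $\xi\in\{-1,1\}^r$. Under the null law, $\xi$ is uniform among vectors with $r/2$ positive entries, so $\widehat\omega=0$. Under the active law it is uniform among vectors with $r/2+h$ positive entries, so
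$$
\widehat\omega=2ha\lfloor n/r\rfloor/n\ge ha/r\ge\Delta .
$$

To check requirement 1, let $\Xi$ be the $r\times p$ matrix of signs. A null $\xi$ can be generated by pairing the coordinates at random and giving each pair opposite random signs. So, for unit vectors $u$ and $v$, the variable $u^\top\Xi v$ is sub-Gaussian with variance proxy $2$ under $\mathbb P_0$. A union bound over $1/4$-nets of the two spheres gives $\|\Xi\|\le C(\sqrt r+\sqrt p)$ with probability at least $0.99$. Replacing one column changes the norm by at most $2\sqrt r$.

Since $r\le p$, on this event we have, for small $c_0$,
$$
\mu_1\le\frac{a^2\|\Xi\|^2}{rp}\le\frac{Ca^2}{r}\le\bar\mu_r .
$$
The rank is at most $r$, so $X\in\mathcal X(\bar\mu)$.

To check requirement 2, put $m=\lfloor W/2600\rfloor\le r/4$. Whatever the order of reading, new blocks reveal signs sampled without replacement. During the first $m$ reads, the conditional probability of a positive sign lies in $[1/3,2/3]$ under the null law. Under the active law it is larger by at most $4h/(3r)\le1/6$. Each read therefore adds at most
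$$
\frac{36}5\Big(\frac{4h}{3r}\Big)^2\le\frac{52}W
$$
to the Kullback–Leibler divergence. The total is at most $1/50$, and Pinsker's inequality bounds the total variation distance by $0.1$. Hence $Q^*\ge pW/5200$.

Combining the two bounds proves the first inequality. The second follows from
$$
\bar D\le\sum_{r\le q}\min(1,\bar\mu_r/\Delta^2)\le\log(eq)\,\max_r\,r\min(1,\bar\mu_r/\Delta^2).\qquad∎
$$

### S5 Proof of Theorem 3

Fix a round and a feature, write $z=Z_j$, and condition on the landmarks. Put
$$
F(\theta)=\|z-\Psi\theta\|^2+\|\theta\|^2+N\Delta .
$$
Let $\widehat F$ be the same function with its first term replaced by the importance sampling estimate from the first sample. Then $\widehat F(\widehat\theta)=N(\widehat q+\Delta)$.

**Step 1: uniform approximation.** Put $v_i=(z_i/\sqrt{N\Delta},\ \psi_i^\top)^\top$, and define
$$
S=\sum_{i\le N}v_iv_i^\top,\qquad \widehat S=\frac1m\sum_{s\le m}\frac{v_{i_s}v_{i_s}^\top}{\pi_{i_s}} .
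$$
We have $\|v_i\|^2/\pi_i\le2/\Delta+2\rho\le2K$. Apply (T3) to the matrices
$$
\frac1m(S+I)^{-1/2}\Big(\frac{v_{i_s}v_{i_s}^\top}{\pi_{i_s}}+I\Big)(S+I)^{-1/2},
$$
which have norm at most $3K/m$ and dimension at most $k+1$. Outside a negligible event,
$$
\tfrac12(S+I)\preceq\widehat S+I\preceq2(S+I).
$$
Evaluating these quadratic forms at $(\sqrt{N\Delta},-\theta^\top)^\top$ gives
$$
F(\theta)/2\le\widehat F(\theta)\le2F(\theta)\qquad\text{for all }\theta .
\tag{6}
$$
Given the sample, $\widetilde q$ is distributed as $\widehat q\,\chi^2_J/J$. So also $\widehat q/2\le\widetilde q\le2\widehat q$ outside a negligible event.

**Step 2: features with $\ell'_j\le1$ pass.** Let $\theta$ be the minimum-norm solution of $\Psi\theta=H(I+H)^{-1}z$. Diagonalizing $H$ gives
$$
\|z-\Psi\theta\|^2=z^\top(I+H)^{-2}z,\qquad \|\theta\|^2=z^\top H(I+H)^{-3/2}z .
$$
Each is at most $z^\top(I+H)^{-1/2}z=Nk\Delta^2\ell'_j$. If $\ell'_j\le1$, then (6) gives $\widehat q\le4k\Delta^2+\Delta\le4t_k$, and so $\widetilde q\le8t_k$.

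In the last round, $\ell'_j\le\|u_j\|^2\le1$ for every $j$. Thus, outside negligible events, every accepted feature has $\widetilde q\le8t_k$.

**Step 3: accuracy.** For an accepted feature, $\widehat q\le16t_k$, so (6) gives
$$
F(\widehat\theta)\le34Nt_k\le34NK\Delta^2 .
$$
Condition on the first sample and on $\Gamma$. The estimate (3) is then unbiased for $z^\top y/N$. Since $\pi_i\ge1/(2N)$, its summands have second moment at most $2\|z-\Psi\widehat\theta\|^2/N\le68K\Delta^2$.

If $\rho>0$, the inequality of arithmetic and geometric means gives $\pi_i\ge\|\psi_i\|/\sqrt{N\rho}$. The summands are therefore bounded by
$$
2+\|\widehat\theta\|\sqrt{\rho/N}\le2+\sqrt{34}\,K\Delta\le8K\Delta .
$$
The same bound holds trivially if $\rho=0$. By (T2), the error exceeds $\Delta/2$ with probability at most $2e^{-cm/K}$, which is negligible.

**Step 4: cost.** Lemma 1 and Step 2 give $k\,\mathbb E|U_k|\le Cp(1+R)$ and $\mathbb E(\rho\mid U_k)\le R$. The tests in a round read $2m|U_k|$ entries, with expectation at most $CLp(\Delta^{-1}+R)$. The total number $B$ of landmarks satisfies $\mathbb EB\le C\Lambda(1+R)$, and they cost $NB\le CLpB$ entries. This proves the bound on $\mathbb EQ$.

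For the running time, note that $\rho\le\operatorname{tr}H\le\Delta^{-2}$. Hence both $N$ and $m$ are at most $CL\Delta^{-2}$. In each round we do the following once:

- compute $\Psi$ and $\pi$ from the singular value decomposition of the $N\times b$ landmark matrix;
- invert the ridge matrix, which has dimension at most $b$;
- form $\Gamma M$ and the weights of (3).

The matrix $M$ sends $\bar z$ to the weighted residual vector stacked on $\widehat\theta$. It is a padded diagonal matrix plus a matrix of rank at most $b$, and need not be formed explicitly. These steps therefore take at most $CL\Delta^{-2}(b+1)(b+L)$ operations.

The remaining work is $O(L)$ per entry read, counting repeated reads as above. The total is at most
$$
C\{LQ+L\Delta^{-2}(B+\Lambda)(B+L)\}.
$$
With probability at least $0.9$, both $Q$ and $B$ are at most twenty times their expectations, now taken over $Z$ as well. Since $\Lambda\le L$, the stated bound follows. ∎

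### S6 Proof of Theorem 4

Make two changes to Algorithm 1 with the clipped test.

First, draw $b=\lfloor k|U|/N\rfloor$ landmarks, which costs at most $k|U|$ entries. Opening new centers at a rate proportional to the current cost is an idea from online facility location (Meyerson, 2001).

Second, put $s=\lfloor k^2\Delta^2\rfloor$ and form the candidates as follows. Draw $J$ independent uniform samples of $m'=\lceil C\Lambda(k+\Delta^{-1})\rceil$ rows. For each sample and each set of at most $s$ landmarks, take the clipped least squares fit.

There are at most $J(p+1)^s$ candidates. By (5), $n_kt_k\ge C_0L(1+s)$, so Step 2 of Section S3 holds for all of them simultaneously outside a negligible event. Step 3 is unchanged. This proves the accuracy claim.

Suppose $Z_j$ is within squared distance $Nk\Delta^2$ of the span of at most $s$ landmarks. We have $s\le(k+\Delta^{-1})t_k$ and $1+\log m'=O(\Lambda)$. For a suitable constant in $m'$, (T4) then shows that the corresponding candidate has expected mean squared error at most $9t_k$. This error is at most $20t_k$ with probability at least $1/2$. So $j$ is accepted outside a negligible event.

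Now fix a group $g$, and let $U^g$ be its intersection with $U_k$, assumed nonempty. Compute $e_g$ from $Z$ for now. Its expectation is at most the value for $X$, as one sees by sampling the rows of a best approximation to $X$.

The number $b_g$ of landmarks in $U^g$ is binomial with parameters $b$ and $|U^g|/|U_k|$. Hence
$$
\mathbb E\frac1{b_g+1}\le\frac{|U_k|}{(b+1)|U^g|}\le\frac N{k|U^g|}.
$$
Given $b_g$, the first $b'=\min(b_g,s)$ of these landmarks are independent and uniform on $U^g$. Apply (4) to them with $\gamma=1$, using
$$
\operatorname{tr}g_1(M)\le r_g+\sum_{l>r_g}\lambda_l(M),
$$
where $\lambda_l(M)$ is the $l$th largest eigenvalue. Let $A_g$ be the expected number of features in $U^g$ at squared distance more than $Nk\Delta^2$ from their span. As in Section S2,
$$
A_g\le2r_g|U^g|\,\mathbb E\frac1{b'+1}+\frac{2e_g}{k\Delta^2}
\le\frac{2r_gp_g}{k^2\Delta^2}+\frac{2r_gN}{k}+\frac{2e_g}{k\Delta^2}.
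$$
Also $A_g\le p_g$. Using $\min(x,x')\le\sqrt{xx'}$ for this bound and the first term above, we obtain
$$
kA_g\le\sqrt{2r_g}\,\frac{p_g}{\Delta}+2r_gN+\frac{2e_g}{\Delta^2}.
$$
Finally, $\mathbb E|U_{2k}|\le\sum_g\mathbb EA_g+p\Delta^2$, and round $k$ reads at most $CL\Lambda(k+\Delta^{-1})|U_k|$ entries. Summing over the rounds proves the theorem. ∎

### S7 Proofs of the corollaries

**Corollary 1.** Constants here may depend on $a$. Put $r=\lfloor\Delta^{-2/a}\rfloor$, which is at most $n$. Splitting the sums at $r$ gives
$$
D\le R\le\Delta^{-1}\sum_{l\le r}l^{-a/2}+\Delta^{-2}\sum_{l>r}l^{-a}
\le C\Lambda\,\Delta^{-\max(1,2/a)} .
$$
Theorems 1 and 3, run at accuracy $\Delta/3$ with a small constant $\delta$, give the upper bounds. If $p\ge n^2$, then $\Delta^{-2}(1+R)\le Cp$, so the second term of the running time is absorbed by the first. Since $\bar\mu_r\ge\Delta^2/\zeta(a)$, Theorem 2 gives the lower bound $cp(\Delta^{-1}+\Delta^{-2/a})$. ∎

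**Corollary 2.** Constants here may depend on those in Conditions 3–4. With $A=C\sqrt{\log p}$, all data lie in $[-A,A]$ with probability at least $1-1/n$. Clip each entry to this interval and divide by $A$. Apply Theorem 1 with $\delta=1/n$ and accuracy $\Delta'=\epsilon n^{-\kappa}/A^2$, where $\epsilon$ is a small constant. Use both the rescaled response and the vector $\mathbf 1$ as responses.

With probability tending to one, this gives the sample mean and second moment of each feature, and its cross moment with $y$, to within $\epsilon n^{-\kappa}$. The moments of $y$ are computed directly. Since $\log p=o(n^{1-2\kappa})$, Bernstein's inequality for sub-exponential variables puts all these sample moments within $\epsilon n^{-\kappa}$ of their population values, again with probability tending to one.

The Pearson correlation is a Lipschitz function of these moments when they are bounded and the variances are bounded below. For small $\epsilon$, all plug-in correlations are therefore within $c_\Delta n^{-\kappa}/3$ of the $\omega_j$. Any feature ranked at least as high as an active feature then satisfies the inequality in Condition 4. There are at most $d$ such features, so the top $d$ contain $\mathcal M_*$.

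For the cost, $L=O(\log p)$, $\Lambda=O(\log n)$ and $1/\Delta'=O(n^\kappa\log p)$. By (T1), the effective dimension of $X/A$ at accuracy $\Delta'$ has expectation at most
$$
\operatorname{tr}g_1\Big(\frac{\Sigma}{pA^2\Delta'^2}\Big)\le\frac{A^2}{\epsilon^2}D_\Sigma .
$$
Clipping changes the matrix with probability at most $1/n$, and the effective dimension never exceeds $n$. That event therefore adds at most $1$ to the expectation. Theorem 1 gives the stated bound. ∎
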